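\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,enumitem,mathpazo,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TC}{T}
\DeclareMathOperator{\Mp}{Mp}
\DeclareMathOperator{\re}{Re}
\newcommand{\Ex}{\mathop{\mathbf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
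\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ot}{\otimes}
\newcommand{\dd}{\mathrm d}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\proj}[1]{\lvert#1\rangle\!\langle#1\rvert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Exact random purification for non-compact symmetries\\ with an optimal number of copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random purification channel turns copies of an unknown mixed state into copies of a random purification.
Walter and Witteveen constructed it for every compact symmetry group.
We extend their theorem to locally compact groups.
The channel remains exact, but uses up $k$ input copies as a reference frame, where $k$ is the least number such that the $k$-th tensor power of the representation is square-integrable.
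Whenever this number is finite, we prove that no channel for the associated Gibbs states can use up fewer.
As an application, we settle the random purification problem for general bosonic Gaussian states on $m$ modes.
Exactly $n+2m+2$ copies are needed to prepare $n$ copies of a random Gaussian purification, with zero error and no energy constraint.
The lower bound holds for every $n\geq1$, even if non-Gaussian purifications are allowed.
\end{abstract}

\section{Introduction}
Purification replaces a mixed state by a pure state of a larger system, and pure states are usually simpler to learn, to test and to copy.
No physical process can attach a prescribed purification to an unknown state, but the situation changes if the purification may be random.
There is a channel~\cite{TWZ25,PSTW25,GML25} that acts, for all states $\sigma$ on $\C^d$, as
\begin{align*}
  \sigma^{\ot n}\longmapsto \Ex_\psi\,\psi^{\ot n},
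\end{align*}
where $\psi$ is a uniformly random purification of $\sigma$.
Since all $n$ copies share the same $\psi$, an algorithm for pure states can be run on a mixed input.
This has led to optimal protocols for tomography~\cite{PSTW25} and cloning~\cite{FGSS26}.

Walter and Witteveen~\cite{WW25} showed that the construction is an instance of a general fact about symmetries.
Let $G$ be a closed group of unitaries on a finite-dimensional space, and let $\psi_\rho$ denote the standard purification of $\rho$.
They give a channel such that
\begin{align}\label{eq:ww}
  \rho\longmapsto\int_G (I\ot g\tran)\,\psi_\rho\,(I\ot\bar g)\,\dd g
\end{align}
for every state $\rho$ in the span of $G$.
The channel purifies the multiplicity spaces of $G$, on which $\rho$ is maximally mixed, and fills the irreducible representations of the reference system with maximally mixed states.
It applies to fermionic Gaussian states and to gauge-invariant bosonic ones, the latter case being obtained independently in~\cite{MGC25}.

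Squeezed or displaced bosonic states are out of its reach.
Their symmetry group has no Haar probability measure, and the relevant irreducible representations have no maximally mixed state.
Walter and Witteveen asked whether these states can be randomly purified at all, possibly with an error and under an energy constraint, and the question was raised again in~\cite{CMF26}.
The strongest result we know of is due to Chen, Fanizza, Girardi, Lami, Mele, Walter and Witteveen~\cite{CFG26}.
They circumvent the obstruction with a \emph{quasi-purification} channel, which suffices for optimal tomography but does not prepare a random purification.

In this work we show that exact random purification survives the loss of compactness, provided that a few copies may be used up, and we determine how many.
To see the idea, suppose that we held $n+k$ copies of a purification.
We could then proceed as follows:
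\begin{enumerate}[noitemsep]
\item Apply a covariant measurement to $k$ of the reference systems, with an outcome $g\in G$.
\item Undo the action of $g$ on each of the other $n$ reference systems.
\item Discard the $k$ measured copies.
\end{enumerate}
This leaves $n$ copies of a random purification.
The procedure is insensitive to a common group element acting on all the reference systems, so it only depends on the state of their multiplicity spaces.
That part of the purification can be prepared from the mixed state alone.

\subsection{Random purification channel for non-compact symmetries}
Throughout, $G$ is a second countable locally compact group, and representations are unitary, strongly continuous, and act on separable Hilbert spaces.
A representation, irreducible or not, is called \emph{square-integrable} if it is contained in a multiple of the left regular representation on $L^2(G)$.
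We write $\TC(\cH)$ for the trace-class operators on $\cH$, and $\bar\cH$ for the conjugate Hilbert space.

\begin{thm}[Random purification for non-compact symmetries, simplified]\label{thm:main}
Let $U$ and $V$ be representations of $G$ on $\cH$ and $\cF$, with $V$ square-integrable.
There is a channel $\cP_G\colon\TC(\cH\ot\cF)\to\TC(\cH\ot\bar\cH)$ with the following property.
If $\rho$ and $\tau$ are states and $\rho\ot\tau$ lies in the von Neumann algebra generated by the operators $U_g\ot V_g$, then
\begin{align}\label{eq:main}
  \cP_G[\rho\ot\tau]=\int_G (I\ot U_g\tran)\,\psi_\rho\,(I\ot\bar U_g)\,\dd\mu_\tau(g),
\end{align}
where $\mu_\tau$ is a probability measure on $G$ that does not depend on $\rho$.
\end{thm}

For compact $G$ the trivial representation is square-integrable.
With this choice of $V$, the measure $\mu_\tau$ is the Haar measure and we recover~\eqref{eq:ww}.
In general we take $\rho=\sigma^{\ot n}$ and $\tau=\sigma^{\ot k}$, so the number of copies that we use up is
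\begin{align*}
  \kappa(U)\coloneqq\min\{k\geq0: U^{\ot k}\text{ is square-integrable}\}.
\end{align*}

Our second result is that this number cannot be lowered.
We prove it for a very permissive notion of purification.
An \emph{$N\to n$ random purification channel} for a set of states $\cS$ is a channel $\TC(\cH^{\ot N})\to\TC(\cH^{\ot n}\ot\cB)$, with $\cB$ any separable Hilbert space, that maps $\sigma^{\ot N}$ to a mixture of purifications of $\sigma^{\ot n}$ for every $\sigma\in\cS$.
The mixing measure may depend on $\sigma$ in any way, and the purifications need not be tensor powers or respect the symmetry.

A lower bound requires $\cS$ to be rich enough.
We call a nonempty set $\cS$ of faithful (that is, injective) states on $\cH$ a \emph{Gibbs family} for $U$ if the following two conditions hold.
\begin{enumerate}[label=(G\arabic*),noitemsep]
\item The unitaries $\sigma^{it}$, for $\sigma\in\cS$ and $t\in\R$, generate the same strongly closed group of unitaries as the $U_g$, once all phases are added to both sets.
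\item If $\sigma,\tau\in\cS$ and $\re z>0$, then $\sigma^z\tau\sigma^{\bar z}$ is proportional to a state in $\cS$.
\end{enumerate}
Examples are the faithful states on $\C^d$ and the faithful bosonic Gaussian states.

\begin{thm}[Optimal number of copies]\label{thm:optimal}
Let $\cS$ be a Gibbs family for $U$, and suppose that $\kappa(U)$ is finite.
For all $n\geq1$ and $k\geq0$, an $(n+k)\to n$ random purification channel for $\cS$ exists if and only if $k\geq\kappa(U)$.
\end{thm}

In particular, under these hypotheses a channel that loses no copies exists only if $G$ is compact.

\subsection{Application: Random purification of all bosonic Gaussian states}
Computing $\kappa$ for the Gaussian unitaries answers the question of~\cite{WW25}.

\begin{thm}[Bosonic Gaussian random purification]\label{thm:bosons}
Let $m,n\geq1$.
There is a channel $\cP^{\mathrm{Gauss}}_{n,m}$ such that, for every $m$-mode bosonic Gaussian state $\sigma$,
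\begin{align*}
  \cP^{\mathrm{Gauss}}_{n,m}\bigl[\sigma^{\ot(n+2m+2)}\bigr]=\int\psi^{\ot n}\,\dd\nu_\sigma(\psi),
\end{align*}
where $\nu_\sigma$ is a probability measure on the $2m$-mode Gaussian purifications of $\sigma$.
For $0\leq k<2m+2$ there is no $(n+k)\to n$ random purification channel for these states.
For Gaussian states of mean zero, both statements hold with $2m+1$ in place of $2m+2$.
\end{thm}

Thus any protocol that works on $n$ copies of an arbitrary Gaussian purification can be run on $n+2m+2$ copies of the mixed state, whether or not the protocol is covariant.
The lower bound also rules out an infinite-dimensional version of the original channel, however many copies one is willing to spend.

\begin{cor}[Arbitrary states in infinite dimension]\label{cor:nogo}
If $\dim\cH=\infty$, there is no $N\geq1$ for which the set of all states on $\cH$ has an $N\to1$ random purification channel.
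\end{cor}

The question in~\cite{CMF26} asks in addition that the covariance matrix of the purification be polynomially bounded in terms of that of $\sigma$.
We obtain a constant factor, except with a probability $\delta$ that costs only $O(\log(1/\delta))$ copies.
Write $\Sigma_\sigma$ for the covariance matrix of $\sigma$ and $\mathsf E(\sigma)$ for its mean energy, including the vacuum energy.

\begin{cor}[Purifications of low energy]\label{cor:energy}
For $m,n\geq1$ and $\delta\in(0,1)$, there is a channel that maps $n+O(m+\log(1/\delta))$ copies of any $m$-mode Gaussian state $\sigma$ exactly to $n$ copies of a random Gaussian purification $\psi$, and with probability at least $1-\delta$,
\begin{align*}
  \mathsf E(\psi)\leq12\,\mathsf E(\sigma)\qquad\text{and}\qquad\norm{\Sigma_\psi}\leq10\,\norm{\Sigma_\sigma}.
\end{align*}
\end{cor}

One can also trade the lost copies for an error that is independent of the energy.

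\begin{cor}[Approximate purification without loss]\label{cor:noloss}
For $n\geq6m+4$, there is a channel that maps $\sigma^{\ot n}$, for every $m$-mode Gaussian state $\sigma$, to within trace distance
\begin{align*}
  \frac{m(2m+2)(2m+3)}{n-4m-1}=O\Bigl(\frac{m^3}{n}\Bigr)
\end{align*}
of $n$ copies of a random Gaussian purification of $\sigma$.
\end{cor}

We do not know whether this error is optimal.
Our results concern the number of copies, and we leave efficient implementations open.

\paragraph*{Related work.}
Measuring a quantum reference frame and undoing the outcome is a known operation.
It appears as the recovery map of~\cite{BRST09} and, in the Heisenberg picture, as the relativization map of~\cite{LMB18}.
Theorem~\ref{thm:main} comes from composing it with a quasi-purification in the spirit of~\cite{CFG26}.
The thresholds $2m+1$ and $2m+2$ are known for the square-integrability of the span of tensor powers of \emph{pure} Gaussian states, see~\cite{CFG26,HLVG26}.
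What is new is that they are the exact cost of purifying mixed states.
Corollary~\ref{cor:energy} uses the covariant measurement of~\cite{CFG26} and the idea of estimating and undoing the squeezing, as in~\cite{BMEM25,Rub26}.
Corollary~\ref{cor:noloss} uses the Gaussian version~\cite{HLVG26} of Werner's cloner~\cite{Wer98}.
Circuits for compact groups are given in~\cite{YOPG26}, and impossibility results for other, finite-dimensional purification tasks in~\cite{dTB26,BCM26,LT26}.

\section{Preliminaries and Notation}
A channel is a completely positive trace-preserving map between spaces of trace-class operators.
We denote its adjoint by a star, and the identity channel by $\cI$.
For an operator $A$ on $\cH$, we define operators on $\bar\cH$ by $\bar A\bar v=\overline{Av}$ and $A\tran=\bar A^\dagger$.
If $\rho=\sum_jp_j\proj{e_j}$ is a spectral decomposition, the standard purification is
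\begin{align*}
  \ket{\psi_\rho}=\sum_j\sqrt{p_j}\,\ket{e_j}\ot\ket{\bar e_j}\in\cH\ot\bar\cH,\qquad\psi_\rho=\proj{\psi_\rho}.
\end{align*}
It does not depend on the eigenbasis, its marginal on $\bar\cH$ is $\bar\rho$, and $\psi_{\rho\ot\tau}=\psi_\rho\ot\psi_\tau$.
We reorder tensor factors freely.
A mixture is an integral with respect to a Borel probability measure.

\subsection{Algebras}
Let $W$ be a representation of $G$ on $\cK$, and let $\cM=W(G)''$.
Let $\Lambda$ be the set of equivalence classes of irreducible representations that occur in $W$ with finite, nonzero multiplicity.
Then
\begin{align}\label{eq:decomp}
  \cK=\bigoplus_{\lambda\in\Lambda}(\cL_\lambda\ot\cR_\lambda)\ \oplus\ \cK_\perp,
\end{align}
where $G$ acts irreducibly on $\cR_\lambda$ and trivially on the finite-dimensional multiplicity space $\cL_\lambda$.
Let $P_\lambda$ and $P_\perp$ be the projections onto the summands.
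By Schur's lemma, each element of the commutant $\cM'$ has the form $\bigoplus_\lambda(B_\lambda\ot I)\oplus B_\perp$.
The space $\cK_\perp$ can be complicated, but states in $\cM$ avoid it.

\begin{lem}\label{lem:structure}
A trace-class operator $X$ lies in $\cM$ if and only if it has the form $\bigoplus_\lambda(I\ot X_\lambda)\oplus0$.
\end{lem}
\begin{proof}
Operators of this form commute with $\cM'$.
For the converse, we may assume that $X\in\cM$ is self-adjoint.
The projection onto an eigenspace with nonzero eigenvalue lies in $\cM$ and has finite rank, so it is a finite sum of minimal projections of $\cM$.
Let $p$ be one of them, and let $v\in p\cK$ be a unit vector.
Since $p\cM p=\C p$, the restriction of $p$ to the closure of $\cM v$ is $\proj v$.
An operator commuting with this subrepresentation therefore has the cyclic vector $v$ as an eigenvector, so the subrepresentation is irreducible.
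Intertwiners commute with $p$, so mutually orthogonal copies of it contain mutually orthogonal unit vectors of $p\cK$.
Hence its multiplicity is finite.
This shows that $X$ vanishes on $\cK_\perp$.
Its form follows because it commutes with all operators $B_\lambda\ot I$.
\end{proof}

We can therefore write any state $\rho\in\cM$ and its standard purification as
\begin{align}\label{eq:blocks}
  \rho=\bigoplus_{\lambda}\frac{I_{\cL_\lambda}}{\dim\cL_\lambda}\ot\rho_\lambda,
  \qquad
  \ket{\psi_\rho}=\bigoplus_\lambda\ket{\Phi_\lambda}\ot\ket{\psi_{\rho_\lambda}}.
\end{align}
Here $\ket{\Phi_\lambda}\in\cL_\lambda\ot\bar\cL_\lambda$ is the standard purification of the maximally mixed state, and the $\rho_\lambda$ are subnormalized.

\subsection{Square-integrable representations}
We write $V\preceq W$ if $V$ is unitarily equivalent to a subrepresentation of a countable multiple of $W$.
This relation is transitive, and it is preserved by conjugation and by tensoring with a third representation.
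Let $L$ be the left regular representation.
Then $V$ is square-integrable if $V\preceq L$, that is, if there is an isometry
\begin{align}\label{eq:frame}
  F\colon\cF\to L^2(G;\ell^2),\qquad (FV_h\xi)(g)=(F\xi)(h^{-1}g).
\end{align}
The operators $E(\Omega)=F^\dagger1_\Omega F$, for Borel sets $\Omega\subseteq G$, then form a covariant POVM on $G$.
The following facts are standard, compare~\cite{Rie69,DM76}.

\begin{lem}\label{lem:si}
Let $U,V,W$ be representations of $G$.
\begin{enumerate}[noitemsep]
\item If countably many closed, densely defined intertwiners $C_j$ from $V$ to $W$ have no common kernel, then $V\preceq W$.
\item If $V$ is square-integrable, then so are $\bar V$ and $U\ot V$.
\item If $g\mapsto\braket{V_gv|u}$ lies in $L^2(G)$ for all $u,v$ in a set with dense span, then $V$ is square-integrable.
\end{enumerate}
\end{lem}
\begin{proof}
1. By uniqueness of the polar decomposition, the partial isometry $J_j$ of $C_j$ is an intertwiner, and it has the same kernel as $C_j$.
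So $\xi\mapsto(2^{-j}J_j\xi)_j$ is a bounded injective intertwiner into a multiple of $W$.
Its polar decomposition yields an isometric one.

2. We have $\bar L\cong L$.
The unitary $\xi(g)\mapsto U_g^\dagger\xi(g)$ on $L^2(G;\cH)$ intertwines $U\ot L$ with $I\ot L$, which is Fell's absorption principle.

3. Let $C_v$ map $u$ to the function $g\mapsto\braket{V_gv|u}$, with domain all $u$ for which this function is in $L^2(G)$.
This is a densely defined intertwiner from $V$ to $L$.
It is closed, because norm convergence of vectors implies pointwise convergence of these functions.
If $C_vu=0$, then $\braket{v|u}=0$ by continuity.
Now apply part~1 to countably many $v$ with dense span.
\end{proof}

We also use Godement's theorem~\cite[Ch.~14]{Dix77}.
If $G$ is unimodular and $V$ is irreducible and square-integrable, then all its matrix coefficients lie in $L^2(G)$, and there is a number $d\in(0,\infty)$ such that, for every unit vector $v$,
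\begin{align}\label{eq:godement}
  d\int_GV_g\proj vV_g^\dagger\,\dd g=I\qquad\text{(weakly).}
\end{align}

\section{A random purification channel for non-compact symmetries}
We start from the formula for the channel of~\cite{WW25}, with the maximally mixed states replaced by arbitrary ones.
In the setting of~\eqref{eq:decomp}, fix states $\omega_\lambda$ on $\bar\cR_\lambda$ and $\omega_\perp$ on $\bar\cK$, and define a channel $\cQ\colon\TC(\cK)\to\TC(\cK\ot\bar\cK)$ by
\begin{align}\label{eq:Q}
  \cQ[X]=\bigoplus_{\lambda}\Bigl(\Phi_\lambda\ot\tr_{\cL_\lambda}[P_\lambda XP_\lambda]\ot\omega_\lambda\Bigr)+P_\perp XP_\perp\ot\omega_\perp .
\end{align}
It plays the role of the quasi-purification channel of~\cite{CFG26}, and we claim no novelty for this step.
Call a channel $\Xi$ on $\TC(\bar\cK)$ \emph{invariant} if $\Xi[\bar W_gX\bar W_g^\dagger]=\Xi[X]$ for all $g$ and $X$.

\begin{lem}\label{lem:quasi}
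If $\Xi$ is invariant, then $(\cI\ot\Xi)[\cQ[\rho]]=(\cI\ot\Xi)[\psi_\rho]$ for every state $\rho\in\cM$.
\end{lem}
\begin{proof}
It suffices to compare expectations of products $A\ot B$ of bounded operators.
By invariance, $\Xi^*[B]$ commutes with $\bar W$, so it has the form $\bigoplus_\lambda(B_\lambda\ot I)\oplus B_\perp$ with $B_\lambda$ acting on $\bar\cL_\lambda$.
By~\eqref{eq:blocks} and~\eqref{eq:Q}, the expectation of $A\ot\Xi^*[B]$ equals
\begin{align*}
  \sum_\lambda\tr\bigl[(P_\lambda AP_\lambda\ot B_\lambda)(\Phi_\lambda\ot\rho_\lambda)\bigr]
\end{align*}
both in $\psi_\rho$ and in $\cQ[\rho]$.
\end{proof}

We can now state the full version of Theorem~\ref{thm:main}, which follows from it by setting $\cP_G=\tr_\cF\circ\,\cP$.

\begin{thm}[Random purification for non-compact symmetries]\label{thm:technical}
Let $U$ and $V$ be representations of $G$ on $\cH$ and $\cF$, with $V$ square-integrable.
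Let $F$ be an isometry as in~\eqref{eq:frame} for $\bar V$, and let $E$ be its POVM.
Put $W=U\ot V$ and $\cM=W(G)''$.
\begin{enumerate}
\item \emph{Alignment:}
There is an invariant channel $\Xi_E\colon\TC(\bar\cH\ot\bar\cF)\to\TC(\bar\cH)$ such that, for all $X\in\TC(\bar\cH)$ and all states $\tau$ on $\cF$,
\begin{align}\label{eq:align}
  \Xi_E[X\ot\bar\tau]=\int_GU_g\tran X\bar U_g\,\dd\mu_\tau(g),\qquad\mu_\tau(\Omega)\coloneqq\tr[\bar\tau E(\Omega)].
\end{align}
\item \emph{Arbitrary states in the algebra:}
The channel $\cP\coloneqq(\cI\ot\Xi_E)\circ\cQ$ satisfies $\cP[\omega]=(\cI\ot\Xi_E)[\psi_\omega]$ for every state $\omega\in\cM$.
In particular, the marginal of $\cP[\omega]$ on $\cH\ot\cF$ is $\omega$.
\item \emph{Random purification:}
If $\rho$ and $\tau$ are states with $\rho\ot\tau\in\cM$, then $\tr_\cF\cP[\rho\ot\tau]$ equals the right-hand side of~\eqref{eq:main}.
\end{enumerate}
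\end{thm}
\begin{proof}
1. Define $J\colon\bar\cH\ot\bar\cF\to L^2(G;\bar\cH\ot\ell^2)=\bar\cH\ot L^2(G;\ell^2)$ by
\begin{align*}
  \bigl(J(x\ot\xi)\bigr)(g)=U_g\tran x\ot(F\xi)(g).
\end{align*}
This is $I\ot F$ followed by a unitary, so it is an isometry.
Let $\Xi_E$ apply $J$ and trace out $L^2(G;\ell^2)$.
Since $U_g\tran\bar U_h=U_{h^{-1}g}\tran$, the isometry $J$ intertwines $\bar W_h$ with left translation by $h$.
This translation acts only on the discarded factor, so $\Xi_E$ is invariant.
For product vectors we have
\begin{align*}
  \Xi_E\bigl[\proj x\ot\proj\xi\bigr]=\int_GU_g\tran\proj x\bar U_g\,\norm{(F\xi)(g)}^2\,\dd g,
\end{align*}
and $\norm{(F\xi)(g)}^2\dd g=\braket{\xi|E(\dd g)|\xi}$.
Linearity and continuity give~\eqref{eq:align}.

2. This is Lemma~\ref{lem:quasi}.

3. We have $\tr_\cF\psi_{\rho\ot\tau}=\psi_\rho\ot\bar\tau$.
By part~2, $\tr_\cF\cP[\rho\ot\tau]=(\cI\ot\Xi_E)[\psi_\rho\ot\bar\tau]$, and the claim follows from~\eqref{eq:align}.
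\end{proof}

\subsection{Examples}\label{sub:examples}

\paragraph{Compact groups:}
Take $\cF=\C$, and let $F$ map $1$ to a constant function.
Then $E$ is the Haar probability measure and $\Xi_E$ is the twirl.
We obtain~\eqref{eq:ww}, also for infinite-dimensional $\cH$.

\paragraph{Gibbs families:}
Let $\cS$ be a Gibbs family for $U$, and let $\cM_N=\{U_g^{\ot N}:g\in G\}''$.
The map $u\mapsto u^{\ot N}$ is a strongly continuous homomorphism of unitary groups, so (G1) gives
\begin{align}\label{eq:MN}
  \cM_N=\bigl\{(\sigma^{\ot N})^{it}:\sigma\in\cS,\ t\in\R\bigr\}''.
\end{align}
Hence $\sigma^{\ot N}\in\cM_N$ for all $\sigma\in\cS$, and therefore for all $\sigma$ in the trace-norm closure of $\cS$.
If $k\geq\kappa(U)$, then $U^{\ot k}$ is square-integrable by Lemma~\ref{lem:si}.
Applied to $U^{\ot n}$ and $U^{\ot k}$, Theorem~\ref{thm:main} gives, for all these $\sigma$,
\begin{align}\label{eq:iid}
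  \cP_G\bigl[\sigma^{\ot(n+k)}\bigr]=\int_G\Bigl((I\ot U_g\tran)\,\psi_\sigma\,(I\ot\bar U_g)\Bigr)^{\ot n}\dd\mu_{\sigma^{\ot k}}(g).
\end{align}

\section{Lower bound on the number of copies}
In this section $\cS$ is a Gibbs family for $U$.
We first show that every random purification channel can be written as an invariant channel acting on copies of the standard purification.
From this we extract an intertwiner, and iterating the intertwiner shows that $U^{\ot k}$ is square-integrable.

\begin{lem}\label{lem:dense}
The span of $\{\sigma^{\ot N}:\sigma\in\cS\}$ is trace-norm dense in $\TC(\cH^{\ot N})\cap\cM_N$.
\end{lem}
\begin{proof}
Let $\cX$ be the closed span, and let $A$ be a bounded operator with $\tr[AX]=0$ for all $X\in\cX$.
For $s=\sigma^{\ot N}$ and $r=\tau^{\ot N}$ with $\sigma,\tau\in\cS$, consider
\begin{align*}
  f(z,w)=\tr[A\,s^zr\,s^w],\qquad\re z>0,\ \re w>0.
\end{align*}
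This function is holomorphic.
By (G2) it vanishes on the totally real set $w=\bar z$, and so it vanishes identically.
Since $s$ is faithful, $z\mapsto s^z$ is a strongly continuous family of contractions on $\re z\geq0$, closed under adjoints, with $s^0=I$.
Letting $z\to it$ and $w\to0$, we get $\tr[As^{it}r]=0$.
By the Hahn--Banach theorem, $\cX$ is invariant under left multiplication by each $s^{it}$, and hence by the $*$-algebra that these unitaries generate.
By~\eqref{eq:MN} this algebra is $\sigma$-weakly dense in $\cM_N$.
As $a\mapsto\tr[AaX]$ is $\sigma$-weakly continuous, we conclude in the same way that $\cM_N\cX\subseteq\cX$.

Finally, let $p_j\in\cM_N$ be the spectral projection of $r$ for $[1/j,1]$.
Then $p_j\uparrow I$, because $r$ is faithful.
Every trace-class $X\in\cM_N$ is the trace-norm limit of $Xp_j=(Xp_jr^{-1})\,r\in\cX$.
\end{proof}

The first step of the next proof is an information--disturbance argument in the spirit of Koashi and Imoto~\cite{KI02}.

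\begin{prp}\label{prp:absorb}
If $\cS$ has an $(n+k)\to n$ random purification channel, then
\begin{align}\label{eq:absorb}
  \bar U^{\ot k}\ \preceq\ U^{\ot n}\ot\bar U^{\ot n}\ot\bar U^{\ot k}.
\end{align}
\end{prp}
\begin{proof}
Put $N=n+k$, and let $\cC\colon\TC(\cH^{\ot N})\to\TC(\cH^{\ot n}\ot\cB)$ be the channel.
Fix a faithful state $Y$ on $\cB$, a state $\sigma_0\in\cS$, and a spectral decomposition $\sigma_0^{\ot n}=\sum_jp_j\proj{e_j}$.
All $p_j$ are positive.
We use only two properties of $\cC$:
\begin{gather}
  \tr_\cB\cC[\sigma^{\ot N}]=\sigma^{\ot n}\qquad\text{for all }\sigma\in\cS,\label{eq:P1}\\
  \sum_j\frac1{p_j}\tr\Bigl[\bigl(\proj{e_j}\ot Y\bigr)\,\cC[\sigma_0^{\ot N}]\Bigr]\leq1.\label{eq:P2}
\end{gather}
The first is clear.
For the second, note that every purification of $\sigma_0^{\ot n}$ has the form $\sum_j\sqrt{p_j}\ket{e_j}\ot\ket{b_j}$ with orthonormal vectors $b_j$.
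For this state the sum equals $\sum_j\braket{b_j|Y|b_j}\leq\tr Y=1$, and the bound passes to mixtures.

\medskip\noindent
\emph{Step 1: An invariant channel.}
Decompose $\cK=\cH^{\ot N}$ as in~\eqref{eq:decomp}.
Since $\cM_N$ contains a faithful state, $\cK_\perp=0$ by Lemma~\ref{lem:structure}.
Let $\cL'_\lambda$ be a second copy of $\cL_\lambda$, and put $\cN=\bigoplus_\lambda\bar\cL_\lambda\ot\cL'_\lambda$.
Define an isometry $J\colon\cK\to\cK\ot\cN$ by
\begin{align*}
  J\,\ket l_{\cL_\lambda}\ket r_{\cR_\lambda}=\ket{\Phi_\lambda}_{\cL_\lambda\bar\cL_\lambda}\ket r_{\cR_\lambda}\ket l_{\cL'_\lambda}.
\end{align*}
It is a Stinespring isometry of the channel
\begin{align*}
  \cE[X]=\tr_\cN[JXJ^\dagger]=\bigoplus_\lambda\frac{I_{\cL_\lambda}}{\dim\cL_\lambda}\ot\tr_{\cL_\lambda}[P_\lambda XP_\lambda],
\end{align*}
which projects onto $\TC(\cK)\cap\cM_N$.
By~\eqref{eq:P1} and Lemma~\ref{lem:dense}, the channel $\tr_\cB\circ\,\cC$ agrees on this space with the partial trace over the last $k$ copies.
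Therefore
\begin{align*}
  \tr_\cB\circ\,\cC\circ\cE=\tr_{\cH^{\ot k}}\circ\,\cE .
\end{align*}
We now have two Stinespring isometries of this channel.
One is $J$, with environment $\cH^{\ot k}\ot\cN$.
The other is any Stinespring isometry $J'$ of $\cC\circ\cE$, with $\cB$ counted as part of the environment $\cB\ot\cB'$.
By uniqueness of the minimal Stinespring dilation~\cite[Ch.~4]{Pau02}, we have $J'=(I\ot R)J$ for a partial isometry $R\colon\cH^{\ot k}\ot\cN\to\cB\ot\cB'$.
The channel $\Gamma[X]=\tr_{\cB'}[RXR^\dagger]+\tr[(I-R^\dagger R)X]\,Y$ then satisfies
\begin{align}\label{eq:factor}
  \cC[\cE[X]]=(\cI_{\cH^{\ot n}}\ot\Gamma)[JXJ^\dagger].
\end{align}
Next, define an invariant channel $\cD\colon\TC(\bar\cK)\to\TC(\cN)$ by
\begin{align*}
  \cD[X]=\bigoplus_\lambda\tr_{\bar\cR_\lambda}[\bar P_\lambda X\bar P_\lambda]\ot\frac{I_{\cL'_\lambda}}{\dim\cL_\lambda}.
\end{align*}
For a state $\rho\in\cM_N$, it follows from~\eqref{eq:blocks} that
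\begin{align}\label{eq:JD}
  J\rho J^\dagger=\bigoplus_\lambda\Phi_\lambda\ot\rho_\lambda\ot\frac{I_{\cL'_\lambda}}{\dim\cL_\lambda}=(\cI_\cK\ot\cD)[\psi_\rho].
\end{align}
Let $\cZ=\cH^{\ot k}\ot\bar\cH^{\ot k}$, with the representation $Z_g=I\ot\bar U_g^{\ot k}$.
The channel $\Xi=\Gamma\circ(\cI_{\cH^{\ot k}}\ot\cD)$ maps $\TC(\bar\cH^{\ot n}\ot\cZ)$ to $\TC(\cB)$, and it is invariant under $\bar U^{\ot n}\ot Z$.
By~\eqref{eq:factor} and~\eqref{eq:JD},
\begin{align}\label{eq:normalform}
  \cC[\sigma_0^{\ot N}]=(\cI_{\cH^{\ot n}}\ot\Xi)\bigl[\psi_{\sigma_0}^{\ot n}\ot\proj{\xi_0}\bigr],
  \qquad\ket{\xi_0}\coloneqq\ket{\psi_{\sigma_0}}^{\ot k}\in\cZ .
\end{align}

\medskip\noindent
\emph{Step 2: A finite trace.}
Let $T=\Xi^*[Y]$.
This is a bounded positive operator on $\bar\cH^{\ot n}\ot\cZ$ that commutes with $\bar U^{\ot n}\ot Z$.
It is injective, since $\braket{v|T|v}=\tr[Y\,\Xi[\proj v]]>0$ for $v\neq0$.
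For $\xi\in\cZ$, define the bounded operator
\begin{align*}
  \Theta(\xi)=\sqrt T\,(I\ot\ket\xi)\colon\ \bar\cH^{\ot n}\to\bar\cH^{\ot n}\ot\cZ .
\end{align*}
By~\eqref{eq:normalform}, the $j$-th term of~\eqref{eq:P2} equals $\braket{\bar e_j\ot\xi_0|T|\bar e_j\ot\xi_0}=\norm{\Theta(\xi_0)\bar e_j}^2$.
The $\bar e_j$ form an orthonormal basis, so $\Theta(\xi_0)$ is a Hilbert--Schmidt operator.

\medskip\noindent
\emph{Step 3: An intertwiner.}
Let $D\subseteq\cZ$ be the subspace of those $\xi$ for which $\Theta(\xi)$ is Hilbert--Schmidt, and let $\cZ_0$ be its closure.
Because $\sqrt T$ commutes with the group action,
\begin{align*}
  \Theta(Z_g\xi)=(\bar U_g^{\ot n}\ot Z_g)\,\Theta(\xi)\,(\bar U_g^{\ot n})^\dagger .
\end{align*}
So $D$ is invariant, and $\Theta$ intertwines $Z|_{\cZ_0}$ with the action on Hilbert--Schmidt operators, which is $\bar U^{\ot n}\ot Z\ot U^{\ot n}$.
The map $\Theta$ is injective because $T$ is.
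It is also closed on $D$.
Indeed, if $\xi_i\to\xi$, then $\Theta(\xi_i)\to\Theta(\xi)$ in operator norm, so any Hilbert--Schmidt limit of $\Theta(\xi_i)$ equals $\Theta(\xi)$.
Since $Z$ is a multiple of $\bar U^{\ot k}$, Lemma~\ref{lem:si} gives
\begin{align*}
  Z|_{\cZ_0}\ \preceq\ U^{\ot n}\ot\bar U^{\ot n}\ot\bar U^{\ot k}.
\end{align*}
It remains to show that $\bar U^{\ot k}\preceq Z|_{\cZ_0}$.
Let $P_0$ be the projection onto $\cZ_0$, and let $(f_i)$ be an orthonormal basis of $\cH^{\ot k}$.
The maps $v\mapsto P_0(f_i\ot v)$ are bounded intertwiners from $\bar U^{\ot k}$ to $Z|_{\cZ_0}$.
A vector $v$ in their common kernel satisfies $\braket{\xi_0|f_i\ot v}=0$ for all $i$, because $\xi_0\in\cZ_0$ by Step~2.
Since $\sigma_0$ is faithful, this forces $v=0$, and Lemma~\ref{lem:si} applies once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
For $k\geq\kappa(U)$, the channel is given by~\eqref{eq:iid}.
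Conversely, suppose that a channel exists.
Substituting~\eqref{eq:absorb} into its own right-hand side, we find that
\begin{align*}
  \bar U^{\ot k}\ \preceq\ U^{\ot jn}\ot\bar U^{\ot jn}\ot\bar U^{\ot k}\qquad\text{for all }j\geq1 .
\end{align*}
Choose $j$ with $jn\geq\kappa(U)$.
Then the right-hand side is square-integrable by Lemma~\ref{lem:si}.
Hence so are $\bar U^{\ot k}$ and $U^{\ot k}$, which means that $k\geq\kappa(U)$.
\end{proof}

\section{Random purification for bosonic Gaussian states}

\subsection{Gaussian states and unitaries}
We collect some standard facts, for which we refer to~\cite{Fol89,Ser17}.

\paragraph{Gaussian unitaries:}
The Hilbert space of $m$ modes is $\cH=L^2(\R^m)$, with vacuum $\ket0$ and number operators $N_j=a_j^\dagger a_j$.
We identify $\bar\cH$ with $\cH$ using the Fock basis.
The metaplectic group $G_0=\Mp(2m)$ acts on $\cH$ by Gaussian unitaries $U_g$.
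Adjoining the phases and the displacement operators $D_x$, for $x\in\R^{2m}$, gives the semidirect product $G_1$ of $G_0$ with the Heisenberg--Weyl group with center $\mathrm U(1)$.
We denote its representation by $U$ as well.
Both groups are connected unimodular Lie groups.
Conjugates and transposes of Gaussian unitaries are Gaussian.

Every $g\in G_0$ can be written as $h_1s_rh_2$.
Here $h_1,h_2$ belong to the compact subgroup that preserves the photon number, and $s_r$, for $r_1\geq\dots\geq r_m\geq0$, acts by squeezing:
\begin{align*}
  (U_{s_r}f)(y)=e^{\sum_jr_j/2}f(e^{r_1}y_1,\dots,e^{r_m}y_m).
\end{align*}
In these coordinates $\abs{\braket{0|U_g|0}}^2=\prod_j(\cosh r_j)^{-1}$.
The Haar measure is $\Delta(r)\,\dd h_1\,\dd r\,\dd h_2$, where~\cite[Prop.~5.28]{Kna86}
\begin{align}\label{eq:haar}
  \Delta(r)=\prod_j\sinh(2r_j)\prod_{i<j}\sinh(r_i-r_j)\sinh(r_i+r_j).
\end{align}
For $k\geq1$, mixing $k$ copies by a real orthogonal matrix with first row $(1,\dots,1)/\sqrt k$ fixes the vacuum and gives a unitary equivalence
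\begin{align}\label{eq:mix}
  (D_xU_g)^{\ot k}\cong D_{\sqrt k\,x}U_g\ot U_g^{\ot(k-1)}\qquad(x\in\R^{2m},\ g\in G_0).
\end{align}

\paragraph{Gaussian states:}
The Gaussian states are the states $\sigma=U_g\tau_qU_g^\dagger$ with $g\in G_1$ and $\tau_q=\prod_j(1-q_j)q_j^{N_j}$, where $q\in[0,1)^m$.
Those of mean zero, which we call centered, are obtained from $g\in G_0$.
The state $\sigma$ is faithful if and only if all $q_j>0$, so the faithful states are dense in both classes.
The standard purification $(U_g\ot\bar U_g)\ket{\psi_{\tau_q}}$ is Gaussian, since $\psi_{\tau_q}$ is a product of two-mode squeezed vacua.
We normalize covariance matrices so that the vacuum has $\Sigma=I$.
A state with mean $t$ then has energy $\mathsf E=\frac14\tr\Sigma+\frac12\abs t^2$.

\subsection{Random purification of Gaussian states}

\begin{lem}\label{lem:gibbs}
The faithful Gaussian states form a Gibbs family for $G_1$, and the centered ones among them form a Gibbs family for $G_0$.
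\end{lem}
\begin{proof}
Up to normalization, the states in question are the operators $e^{-H}$, where $H$ has a positive definite quadratic part and, in the case of $G_1$, an arbitrary linear part.
Modulo constants, these Hamiltonians lie in the Lie algebra of the group and span it.
Their one-parameter groups therefore generate the group up to phases, which is (G1).

For (G2), we may conjugate by a Gaussian unitary and assume that $\sigma=\tau_q$.
We may also assume that $z$ is real, since $\sigma^{it}$ is a Gaussian unitary.
Then $\sigma^z$ is proportional to $\prod_jq_j^{zN_j}$.
This operator is realized by mixing each mode with a vacuum mode on a beam splitter and projecting the second output onto the vacuum.
These operations preserve Gaussianity up to normalization, and they preserve mean zero.
Finally, $\sigma^z\tau\sigma^z$ is injective.
\end{proof}

Let $\cV_k\subseteq\cH^{\ot k}$ be the closed span of the orbit of $\ket0^{\ot k}$ under $G_0$ or $G_1$, as the case may be.
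It is irreducible.
Indeed, an operator that commutes with the group commutes with the rotations generated by the total photon number, so it has the cyclic vector $\ket0^{\ot k}$ as an eigenvector.

\begin{lem}\label{lem:kappa}
We have $\kappa(U)=2m+1$ for $G_0$, and $\kappa(U)=2m+2$ for $G_1$.
\end{lem}
\begin{proof}
We begin with $G_0$.
For Schwartz functions $u,v$ on $\R^{mk}$,
\begin{align*}
  \abs{\braket{u|U_{s_r}^{\ot k}|v}}\leq\norm u_\infty\norm{U_{s_r}^{\ot k}v}_1=e^{-k\sum_jr_j/2}\,\norm u_\infty\norm v_1 .
\end{align*}
The vectors with at most a given number of photons form a finite-dimensional space of Schwartz functions, which is preserved by $h_1$ and $h_2$.
For such vectors we therefore have $\abs{\braket{u|U_g^{\ot k}|v}}^2\leq C_{u,v}\,e^{-k\sum_jr_j}$.
By~\eqref{eq:haar}, $\Delta(r)\leq e^{2m\sum_jr_j}$.
So these matrix coefficients lie in $L^2(G_0)$ if $k\geq2m+1$, and then $U^{\ot k}$ is square-integrable by Lemma~\ref{lem:si}.

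Conversely, if $U^{\ot k}$ is square-integrable, then so is $\cV_k$, and Godement's theorem implies that
\begin{align}\label{eq:vacint}
  \int_{G_0}\abs{\braket{0|U_g|0}}^{2k}\,\dd g=\int_{r_1\geq\dots\geq r_m\geq0}\ \prod_j(\cosh r_j)^{-k}\,\Delta(r)\,\dd r
\end{align}
is finite.
Restrict $(r_2,\dots,r_m)$ to a compact box on which $r_2>\dots>r_m>0$.
For large $r_1$ the integrand is at least a positive constant times $e^{(2m-k)r_1}$.
Hence $k\geq2m+1$.

For $G_1$ we may assume $k\geq1$, because the group is not compact.
Moyal's identity states that $\int\abs{\braket{u|D_x|v}}^2\dd x=c\,\norm u^2\norm v^2$ for a constant $c>0$.
So for unit vectors $u,v\in\cH$ and any $u',v'\in\cH^{\ot(k-1)}$,
\begin{align}\label{eq:moyal}
  \int_{G_0}\!\int_{\R^{2m}}\abs{\braket{u\ot u'|D_{\sqrt k\,x}U_g\ot U_g^{\ot(k-1)}|v\ot v'}}^2\,\dd x\,\dd g
  =\frac c{k^m}\int_{G_0}\abs{\braket{u'|U_g^{\ot(k-1)}|v'}}^2\,\dd g .
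\end{align}
If $k-1\geq2m+1$, this is finite whenever $u'$ and $v'$ have bounded photon number.
Otherwise it is infinite for the vacuum.
In view of~\eqref{eq:mix}, Lemma~\ref{lem:si} and Godement's theorem give $\kappa(U)=2m+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bosons}]
By Lemmas~\ref{lem:gibbs} and~\ref{lem:kappa}, equation~\eqref{eq:iid} holds with $k=2m+2$ for all Gaussian states, and with $k=2m+1$ for all centered ones.
The purifications $(I\ot U_g\tran)\ket{\psi_\sigma}$ are Gaussian.
The lower bounds follow from Theorem~\ref{thm:optimal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nogo}]
Identify $\cH$ with $L^2(\R^m)$ for some $m$ with $2m+2>N-1$.
A channel for all states would in particular work for the Gaussian ones, contradicting Theorem~\ref{thm:bosons}.
\end{proof}

The same threshold governs vanishing error at bounded energy.

\begin{cor}
Fix $n\geq1$, $0\leq k<2m+2$, and a reference system $\cB$ with finitely many modes.
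Let $\cC_i\colon\TC(\cH^{\ot(n+k)})\to\TC(\cH^{\ot n}\ot\cB)$ be channels.
Suppose that, for each Gaussian state $\sigma$, the trace distance from $\cC_i[\sigma^{\ot(n+k)}]$ to the set of mixtures of purifications of $\sigma^{\ot n}$ tends to zero.
Then, for every faithful Gaussian state $\sigma_0$, the energy of $\cC_i[\sigma_0^{\ot(n+k)}]$ tends to infinity.
\end{cor}
\begin{proof}
Otherwise, pass to a subsequence along which this energy is bounded.
A positive operator $X$ with finitely many nonzero entries in an eigenbasis of $\sigma_0^{\ot(n+k)}$ is bounded by a multiple of that state.
So the operators $\cC_i[X]$ have bounded trace and energy, and therefore form a relatively compact set in trace norm.
Countably many such $X$ span a dense subspace.
By a diagonal argument, a subsequence of the $\cC_i$ converges pointwise to a channel $\cC$.
It satisfies~\eqref{eq:P1}, and it satisfies~\eqref{eq:P2} because each finite partial sum is continuous.
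The proof of Proposition~\ref{prp:absorb} used nothing else, so the proof of Theorem~\ref{thm:optimal} gives $k\geq2m+2$, a contradiction.
\end{proof}

\subsection{Controlling the energy and restoring the lost copies}
Both remaining corollaries come from processing the output of Theorem~\ref{thm:bosons}, which consists of pure states on $M=2m$ modes.
In this subsection the groups and the spaces $\cV_k$ refer to $M$ modes.
For $k\geq2M+1$ in the centered case, and $k\geq2M+2$ in general, Lemma~\ref{lem:kappa} and~\eqref{eq:godement} show that the projection onto $\cV_k$ is
\begin{align}\label{eq:resolution}
  \Pi_k=d_k\int\phi^{\ot k}\,\dd\phi,\qquad d_k^{-1}=\int\abs{\braket{0|\phi}}^{2k}\,\dd\phi .
\end{align}
Here $\dd\phi$ is the image of the Haar measure on the (centered) pure Gaussian states.

\begin{lem}\label{lem:estimate}
Let $j\geq1$ and $\ell=64j$.
Measure $\ell$ copies of a centered pure Gaussian state with covariance matrix $\Sigma$, using the centered POVM~\eqref{eq:resolution}, where we assume $\ell\geq2M+1$.
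With probability at least $1-9^{2M}2^{-j}$, the covariance matrix $\hat\Sigma$ of the outcome satisfies $\Sigma/3\leq\hat\Sigma\leq3\Sigma$.
\end{lem}
\begin{proof}
The POVM is covariant, so we may assume that the state is the vacuum.
The outcome has the form $\ket\phi=\braket{0|\phi}\ket{e_A}$, where $\ket{e_A}=\exp(\frac12\sum_{b,c}A_{bc}a_b^\dagger a_c^\dagger)\ket0$ and $A$ is a complex symmetric matrix with $\norm A<1$.
The eigenvalues of $\hat\Sigma$ are $\bigl(\frac{1+s}{1-s}\bigr)^{\pm1}$, where $s$ runs over the singular values of $A$.
So we have to show that $\norm A\leq1/2$.

Fix a unit vector $u\in\C^M$.
For $\abs z<1$, expand $\ket{e_{z\bar u\bar u\tran}}^{\ot\ell}=\sum_iz^i\ket{w_i}$, with mutually orthogonal $w_i\in\cV_\ell$.
Comparing coefficients in the overlap formula $\braket{e_B|e_A}=\det(I-\bar BA)^{-1/2}$ gives
\begin{align*}
  \braket{w_j|e_A^{\ot\ell}}=c_j\,(u\tran Au)^j,\qquad\norm{w_j}^2=c_j,\qquad
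  c_j=\binom{\ell/2+j-1}{j}\geq\Bigl(\frac\ell{2j}\Bigr)^j=32^j .
\end{align*}
The outcome has distribution $d_\ell\abs{\braket{0|\phi}}^{2\ell}\dd\phi$.
By~\eqref{eq:resolution},
\begin{align*}
  c_j=\braket{w_j|\Pi_\ell|w_j}=c_j^2\,\Ex\,\abs{u\tran Au}^{2j}.
\end{align*}
Markov's inequality now gives $\Pr(\abs{u\tran Au}>1/4)\leq16^j/c_j\leq2^{-j}$.
The unit sphere of $\C^M$ has a $\frac14$-net with at most $9^{2M}$ points.
By the Takagi factorization, $\norm A=\max_u\abs{u\tran Au}$, and this is at most twice the maximum over the net.
A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:energy}]
Let $j=\lceil13m+\log_2(2/\delta)\rceil$ and $\ell=64j$.
We use the following protocol, in which a subscript $B$ refers to the $m$ reference modes.
\begin{enumerate}[noitemsep]
\item Use Theorem~\ref{thm:bosons} to obtain $n+\ell+1$ copies of a random Gaussian purification. Denote its mean by $t$ and its covariance matrix by $\Sigma$.
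\item Mix $\ell+1$ of them as in~\eqref{eq:mix}. This gives one state of mean $\sqrt{\ell+1}\,t$ and $\ell$ centered states, all with covariance matrix $\Sigma$.
\item Measure the centered states as in Lemma~\ref{lem:estimate}. Choose, measurably, a symplectic matrix $S$ such that $\hat D=S\hat\Sigma_BS\tran$ is in Williamson normal form. Apply the corresponding Gaussian unitary to all remaining reference systems.
\item Heterodyne the reference system of the first state from step~2, with outcome $y$. Displace the other $n$ reference systems by $-y/\sqrt{\ell+1}$, and output these $n$ copies.
\end{enumerate}
For all outcomes, the output consists of $n$ copies of a Gaussian purification $\psi$ of $\sigma$.
Its reference system has covariance matrix $\Sigma'=S\Sigma_BS\tran$.

Since $9^{4m}\leq2^{13m}$, the event of Lemma~\ref{lem:estimate} has probability at least $1-\delta/2$, and we condition on it.
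The two marginals of a pure Gaussian state on $m+m$ modes have the same symplectic spectrum, so $S_0\Sigma_BS_0\tran=\Sigma_\sigma$ for some symplectic $S_0$.
The Williamson form minimizes both the trace and the operator norm in its symplectic congruence class~\cite{BJ15}.
Hence
\begin{align*}
  \tr\Sigma'\leq3\tr\hat D\leq3\tr[S_0\hat\Sigma_BS_0\tran]\leq9\tr\Sigma_\sigma,
\end{align*}
and likewise $\norm{\Sigma'}\leq9\norm{\Sigma_\sigma}$.
The norm of a positive block matrix is at most the sum of the norms of its diagonal blocks, so $\norm{\Sigma_\psi}\leq10\norm{\Sigma_\sigma}$.

Given the purification from step~1 and the outcome of step~3, the final mean $x$ of the reference system is a centered normal vector with covariance $(\Sigma'+I)/(2\ell+2)$.
As $\tr\Sigma_\sigma\geq2m$, we have $v\coloneqq\Ex\abs x^2\leq5\tr\Sigma_\sigma/(\ell+1)$.
The ratio $\abs x^2/v$ is a convex combination of squares of standard normal variables, so $\Ex e^{\abs x^2/(4v)}\leq\sqrt2$ by convexity.
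Therefore
\begin{align*}
  \Pr\bigl(\abs x^2>\tr\Sigma_\sigma\bigr)\leq\sqrt2\,e^{-(\ell+1)/20}\leq\delta/2 .
\end{align*}
Outside this event, $\mathsf E(\psi)\leq\mathsf E(\sigma)+(\frac94+\frac12)\tr\Sigma_\sigma\leq12\,\mathsf E(\sigma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noloss}]
Put $n'=n-2m-2\geq2M+2$.
We apply $\cP^{\mathrm{Gauss}}_{n',m}$, followed by the cloning map~\cite{Wer98,HLVG26}
\begin{align*}
  X\longmapsto\frac{d_{n'}}{d_n}\,\Pi_n(X\ot I)\Pi_n\qquad(X\in\TC(\cV_{n'})).
\end{align*}
This map preserves the trace by~\eqref{eq:resolution}, and we extend it arbitrarily to a channel on the whole space.
For a pure Gaussian state $\psi$, the image of $\psi^{\ot n'}$ is a state that dominates $(d_{n'}/d_n)\,\psi^{\ot n}$.
It is therefore within trace distance $1-d_{n'}/d_n$ of $\psi^{\ot n}$, and by convexity the same bound holds for mixtures.

It remains to compute $d_k$.
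In the following formulas we omit factors that do not depend on $k$.
The substitution $t_j=\tanh^2r_j$ turns~\eqref{eq:vacint}, for $M$ modes, into a Selberg integral~\cite{FW08}:
\begin{align*}
  \int_{[0,1]^M}\prod_j(1-t_j)^{k/2-M-1}\prod_{i<j}\abs{t_i-t_j}\,\dd t
  \ \propto\ \prod_{i=1}^M\frac{\Gamma\bigl(\frac{k-M-i}2\bigr)}{\Gamma\bigl(\frac{k+1-i}2\bigr)}
  \ \propto\prod_{1\leq i\leq j\leq M}\frac1{k-i-j}.
\end{align*}
The last step follows from the duplication formula by induction on $M$.
Including displacements by~\eqref{eq:moyal}, we get
\begin{align*}
  d_k\ \propto\ k^M\prod_{1\leq i\leq j\leq M}(k-1-i-j).
\end{align*}
This is a product of $M(M+3)/2=m(2m+3)$ factors $k-c$ with $0\leq c\leq4m+1$.
Each of them contributes to $d_{n'}/d_n$ a factor between $1-(2m+2)/(n-4m-1)$ and $1$.
Hence
\[
  1-\frac{d_{n'}}{d_n}\leq\frac{m(2m+2)(2m+3)}{n-4m-1}.\qedhere
\]
\end{proof}

\end{document}
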